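\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newcommand{\reals}{\mathbb R}
\newcommand{\ints}{\mathbb Z}
\newcommand{\vor}{\operatorname{Vor}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\calM}{\mathcal M}
\newcommand{\calP}{\mathcal P}
\newcommand{\bv}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The decoding threshold of lattices whose Voronoi cell is a projected hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Voronoi cell of the root lattice $A_n$ is a projected hypercube. We determine how closely lattices with this property can approach the Poltyrev limit of the AWGN channel as their dimension grows. The gap is exactly $10\log_{10}\frac{64\ln 2}{3\pi \e}\approx 2.384$~dB. At any fixed smaller gap, the probability of correct lattice decoding is exponentially small for every sequence of such lattices. At any fixed larger gap, the probability of error tends to zero for certain lattices built from cubic graphs.
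\end{abstract}

\section{Introduction}

McKilliam, Subramanian, Viterbo and Clarkson~\cite{MSVC} computed all the moments of the Voronoi cell of $A_n$, and from them its probability of error on the AWGN channel. Their method rests on the fact that the cell is the projection of a hypercube of dimension $n+1$. They also note that $A_n$ does not give asymptotically good codes. Many other lattices have a projected hypercube for their Voronoi cell. They are called \emph{zonotopal}, and include $A_n^*$, the lattices of Voronoi's first kind~\cite{MGC}, the products $A_m\otimes A_n$ and the lattices of integer flows on graphs~\cite{BHN}. Given a suitable representation, all of them can be decoded in polynomial time~\cite{MPSV}, and their coding gain can be of order $\ln n$~\cite{Balacheff}. It is therefore natural to ask how far the performance of $A_n$ can be improved within this class. In this paper we find the exact asymptotic answer: one can come within $2.384\ldots$~dB of the Poltyrev limit, and no closer.

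To our knowledge, the best lower bound previously available on the threshold of this class is the Poltyrev limit itself~\cite{Poltyrev}, which applies to all lattices. The closest earlier work concerns the binary cycle codes of graphs. Their threshold on the binary symmetric channel was bounded by Decreusefond and Z\'emor~\cite{DZ} for regular graphs and by Nelson and van Zwam~\cite{NvZ} for all graphs, and the bound is attained by suitable regular graphs~\cite{TZ,AB}. Apte et al.~\cite{Apte} have recently treated larger finite fields. From this work we take the use of non-backtracking walks and of Lyons' second moment method~\cite{Lyons}. Lattices present new difficulties. The edges carry arbitrary real lengths, the underlying object need not be a graph, and the r\^ole of the code rate is played by a determinant. Our main tool is a sharp inequality between this determinant and the growth rate of non-backtracking walks. Inequalities with the total length of the graph in place of the determinant are due to Kapovich and Nagnibeda~\cite{KN} and to Lim~\cite{Lim}. The reduction to graphs uses Seymour's decomposition theorem~\cite{Seymour}, which Kashyap~\cite{Kashyap} has applied to binary codes.

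Section~\ref{sec:lat} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:zon} describes zonotopal lattices and develops the tools that reduce the problem to graphs. Section~\ref{sec:vol} bounds the volume of the Voronoi cell for a graph whose walks grow slowly, and Section~\ref{sec:err} shows that the walks must grow slowly unless decoding almost always fails. The main theorems are proved in Section~\ref{sec:thr}, and numerical values are given in Section~\ref{sec:num}.

\section{Lattices, zonotopes, and lattice decoding}\label{sec:lat}

Let $\Lambda$ be a lattice of dimension $n$. Its \emph{Voronoi cell} $\vor(\Lambda)$ consists of the points in the span of $\Lambda$ that are at least as close to the origin as to any other lattice point. We write $V$ for the volume of the cell and $\det\Lambda=V^2$. When white Gaussian noise of variance $\sigma^2$ is added to a lattice point, a nearest point decoder recovers that point with probability
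\[
P_C(\Lambda)=\frac{1}{(2\pi\sigma^2)^{n/2}}\int_{\vor(\Lambda)}\e^{-\|\bv x\|^2/2\sigma^2}\,d\bv x ,
\]
and the probability of error is $P_E=1-P_C$. As in~\cite{MSVC} the signal to noise ratio is
\[
\snr=\frac{V^{2/n}}{4\sigma^2}.
\]
In these units the \emph{Poltyrev limit} is $\pi\e/2$. It is the infimum of the values of $\snr$ at which some sequence of lattices has $P_E\to0$~\cite{Poltyrev}.

A \emph{zonotope} is a linear image of a hypercube, and $\Lambda$ is \emph{zonotopal} if $\vor(\Lambda)$ is a zonotope. We denote by $N$ the least dimension of a hypercube of which $\vor(\Lambda)$ is a linear image. For $A_n$ with $n\ge2$ we have $N=n+1$, while for $A_n^*$ we have $N=n(n+1)/2$. All asymptotic notation refers to sequences of lattices with $n\to\infty$.

\section{The main result}\label{sec:main}

For $0<R<1$ put
\begin{equation}\label{eq:S}
S(R)=\frac{2\,q^{2q/(q-1)}\ln q}{q^2-1},\qquad\text{where}\quad q=\frac{1+R}{1-R}.
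\end{equation}
This function increases from $\e^2$ to infinity (see Appendix~\ref{app:int}), and $S(1/3)=\frac{32}{3}\ln2$.

\begin{theorem}\label{thm:converse}
Consider a sequence of zonotopal lattices with $n\to\infty$. Suppose that either
\begin{enumerate}
\item[(i)] $\limsup\snr<\frac{32}{3}\ln 2$, or
\item[(ii)] $\limsup\snr<S(R)$ and $\liminf n/N\ge R$, for some $R\in(1/3,1)$.
\end{enumerate}
Then there is a $c>0$ such that $P_C\le \e^{-cn}$ for all large $n$.
\end{theorem}

\begin{theorem}\label{thm:achieve}
Let $d\ge3$ be an integer and let $R=1-2/d$. There is a sequence of zonotopal lattices, one in each large dimension $n$, with $\liminf n/N\ge R$ and with $P_E\to0$ at every fixed $\snr>S(R)$.
\end{theorem}

Part (i) and the case $d=3$ show that the threshold of the whole class is exactly $\frac{32}{3}\ln2$. This exceeds the Poltyrev limit by the factor $\frac{64\ln2}{3\pi\e}$, or about $2.384$~dB. Part (ii) measures the cost of using a smaller hypercube, and is sharp whenever $R=1-2/d$. In particular, if $N=n+o(n)$, as for $A_n$, then no finite $\snr$ is enough. A large hypercube is not sufficient either, as the next theorem shows for a family containing both $A_n$ and $A_n^*$.

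\begin{theorem}\label{thm:first}
For a sequence of lattices of Voronoi's first kind with $n\to\infty$ and bounded $\snr$, there is a $c>0$ such that $P_C\le\e^{-cn}$ for all large $n$.
\end{theorem}

\section{Zonotopal lattices}\label{sec:zon}

Let $\bv M$ be a totally unimodular matrix with columns indexed by a finite set $E$, and give each element $e\in E$ a \emph{length} $\ell_e>0$. Consider the lattice
\begin{equation}\label{eq:rep}
\Lambda=\{\bv x\in\ints^E\mid \bv M\bv x=\bv 0\}\qquad\text{with}\qquad\|\bv x\|^2=\sum_{e\in E}\ell_ex_e^2 .
\end{equation}
Up to isometry it depends only on the lengths and on the regular matroid $\calM$ of the columns of $\bv M$. Our matroid terminology follows~\cite{Oxley}. The main example is the incidence matrix of a connected graph. Then $\Lambda$ is the lattice of integer flows, circuits are cycles, bases are spanning trees, coloops are bridges and series pairs are cuts with two edges. The lattice $A_n$ comes from $n+1$ parallel edges of unit length.

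We write $\ell(X)$ for the total length of a set $X\subseteq E$. Each circuit $C$ supports two \emph{signed circuits} $\pm\bv x\in\Lambda$, with entries $\pm1$ on $C$. By~\cite[Proposition~2.1 and Theorem~2.3]{MPSV}, the signed circuits are the vectors that define the facets of $\vor(\Lambda)$, and
\begin{equation}\label{eq:proj}
\vor(\Lambda)=\bv Q\,[-\tfrac12,\tfrac12]^E,
\end{equation}
where $\bv Q$ is the projection onto $\ker\bv M$ that is orthogonal for the norm in~\eqref{eq:rep}. Conversely, every zonotopal lattice is isometric to one of the form~\eqref{eq:rep} (see Appendix~\ref{app:rep}). The lattice is unchanged if we delete a coloop, or if we merge a series pair into one element and add the two lengths. When neither operation is possible, $\calM$ is \emph{cosimple}. The generators of the zonotope~\eqref{eq:proj} are then nonzero and pairwise non-parallel, so $|E|=N$. The Cauchy--Binet formula gives
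\begin{equation}\label{eq:psi}
\det\Lambda=\Psi(\ell):=\sum_{B\text{ a basis of }\calM}\ \prod_{e\notin B}\ell_e .
\end{equation}

Except in the proof of Theorem~\ref{thm:achieve}, we scale the lattice so that $8\sigma^2=1$. Thus $\snr=2\Psi^{1/n}$. Let $\bm\xi\in\reals^E$ have independent Gaussian entries with mean zero and variances $\ell_e/8$. The vector with entries $\xi_e/\ell_e$ is white noise for the norm in~\eqref{eq:rep}. Hence $P_C$ is the probability that
\begin{equation}\label{eq:circ}
\bv x'\bm\xi\le\ell(C)/2\qquad\text{for every signed circuit $\bv x$, with support $C$.}
\end{equation}
By~\eqref{eq:proj} this event can also be written as
\begin{equation}\label{eq:K}
\bm\xi\in K:=\prod_{e\in E}[-\ell_e/2,\ell_e/2]+\row(\bv M),
\end{equation}
where $\row(\bv M)$ is the row space.

\begin{lemma}\label{lem:mono}
If a positive semidefinite matrix is added to the Gram matrix of a lattice, then $P_C$ does not decrease. In particular, $P_C$ is nondecreasing in each length.
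\end{lemma}
\begin{IEEEproof}
In the coordinates of a basis with Gram matrix $\bv G$, the lattice is $\ints^n$ and the noise has a Gaussian density $g$ with covariance $\sigma^2\bv G^{-1}$. We have $P_C=\int_{[0,1)^n}\max_{\bv u\in\ints^n}g(\bv x+\bv u)\,d\bv x$. The old density is the convolution of the new one with a probability measure. Convolution cannot increase this integral, because the maximum of an average is at most the average of the maxima.
\end{IEEEproof}

The next lemma allows us to discard $o(n)$ dimensions whenever $P_C\ge\e^{-o(n)}$. It depends on the feature exploited in~\cite{MSVC}, namely that a Voronoi cell projects \emph{onto} the Voronoi cell of a sublattice.

\begin{lemma}\label{lem:split}
Let $X_1,X_2,\dots$ be disjoint subsets of $E$. Let $\Lambda'$ be the sublattice generated by the vectors of $\Lambda$ that are supported on one of the $X_i$, and let its dimension be $n-k$. Then
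\[
P_C(\Lambda')\ge P_C(\Lambda)\qquad\text{and}\qquad\det\Lambda'\le2^k\binom nk^2\frac{\det\Lambda}{P_C(\Lambda)^2}.
\]
In particular, taking $\Lambda'=\{\bv0\}$ gives $\det\Lambda\ge2^{-n}P_C(\Lambda)^2$.
\end{lemma}
\begin{IEEEproof}
Let $\bv Q_1$ be the orthogonal projection onto the span of $\Lambda'$. Applying~\eqref{eq:proj} to each $X_i$ gives
\[
\vor(\Lambda')=\bv Q_1[-\tfrac12,\tfrac12]^E=\bv Q_1\vor(\Lambda),
\]
and the first claim follows. Let $U$ be the orthogonal complement of $\Lambda'$ in the span of $\Lambda$, and let $v$ be the $k$-volume of $\vor(\Lambda)\cap U$. The cell is convex and symmetric, so by Brunn's theorem every section parallel to $U$ has volume at most $v$. Therefore $P_C(\Lambda)\le(2\pi\sigma^2)^{-k/2}v\le2^{k/2}v$. The inequality of Rogers and Shephard~\cite{RS} for a section and the complementary projection of a convex body states that
\[
v\cdot\vol\big(\bv Q_1\vor(\Lambda)\big)\le\binom nk\vol\big(\vor(\Lambda)\big).
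\]
Combining these bounds and squaring gives the second claim.
\end{IEEEproof}

Let $\nu$ be the largest number of circuits, with repetition allowed, such that no element lies in more than two of them.

\begin{lemma}\label{lem:pack}
If $\ell(E)=O(n)$ and $P_C\ge\e^{-o(n)}$, then $\nu=o(n)$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\ell(E)\le Ln$ and that $\nu\ge\delta n$ along a subsequence. At least half of the $\nu$ circuits have length at most $4L/\delta$. Fix a sign for each of these. Its inequality in~\eqref{eq:circ} holds with probability at most some $\theta<1$ that depends only on $L/\delta$. Finner's inequality~\cite{Finner} says that $\E\prod_if_i\le\prod_i(\E f_i^2)^{1/2}$ when the $f_i$ are functions of independent variables and each variable occurs in at most two of them. Hence $P_C\le\theta^{\nu/4}$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:seymour}
If $n\ge1$, the sets in Lemma~\ref{lem:split} can be chosen so that every restriction $\calM|X_i$ is graphic and $k\le4\nu-2$. The lattice $\Lambda'$ is then isometric to the flow lattice of a graph.
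\end{lemma}
\begin{IEEEproof}
We use induction on $|E|$. Note that $\nu\ge2$. Deleting a coloop or merging a series pair changes neither $n$ nor $\nu$, and a series extension of a graphic matroid is graphic. So we may assume that $\calM$ is cosimple.

If $\calM$ is graphic, take $X_1=E$. If $\calM$ is the ten-element matroid $R_{10}$, take no sets, so that $k=5$. If $\calM$ is cographic, its circuits are the minimal cuts of a connected graph with $n+1$ vertices. The edges leaving any one vertex contain such a cut, so
\begin{equation}\label{eq:cographic}
\nu\ge n+1,
\end{equation}
and again we take no sets.

In every other case Seymour's theorem~\cite{Seymour}, \cite[Chapter~13]{Oxley} gives a partition $E=X\cup Y$ with
\[
j:=r(X)+r(Y)-r(E)\le2\qquad\text{and}\qquad|X|,|Y|\ge2^j,
\]
where $r$ is the rank function. If $X$ were independent it would have rank $j$ in the dual matroid. The dual is simple and binary, so this would force $|X|\le2^j-1$. Thus $X$ contains a circuit, and so does $Y$. The dimensions of the lattices of $\calM|X$ and $\calM|Y$ sum to $n-j$. Applying the induction hypothesis to both gives
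\[
k\le\big(4\nu(\calM|X)-2\big)+\big(4\nu(\calM|Y)-2\big)+2\le4\nu-2 .
\]
The last assertion holds because a direct sum of graphic matroids is graphic.
\end{IEEEproof}

\section{Bounding the volume of the Voronoi cell}\label{sec:vol}

In this section and the next, $\Gamma$ is a connected cubic graph without loops. Parallel edges are allowed. If its flow lattice has dimension $n$, then $\Gamma$ has $2(n-1)$ vertices and $3(n-1)$ edges. Each edge gives two oppositely directed \emph{arcs} $a$ and $\bar a$. We write $a\to b$ if $b$ starts where $a$ ends and $b\ne\bar a$. A \emph{walk} is a sequence $a_1\to a_2\to\dots\to a_j$, so walks do not backtrack.

Given positive edge lengths $\lambda$, let $\bv B(\lambda)$ be the matrix indexed by arcs whose $(a,b)$ entry is $\e^{-\lambda_a}$ if $a\to b$, and zero otherwise. This matrix is irreducible~\cite{KS}. Its spectral radius $\rho(\lambda)$ is at most one exactly when the number of walks of length at most $L$ grows at exponential rate at most one in $L$. When $\rho(\lambda)=1$ there is a positive eigenvector $\bv y$, and we write
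\begin{equation}\label{eq:eig}
y_a=\e^{-\lambda_a}u_a,\qquad u_a=\sum_{b:\,a\to b}y_b .
\end{equation}

It is convenient to work with a relative of $\Psi$. An \emph{assignment} gives each vertex one of its incident edges, in such a way that no edge is used twice. Put
\[
Z(\lambda)=\sum_{\text{assignments}}\ \prod_{e\text{ unused}}\lambda_e .
\]
Each term has degree $n-1$. We shall see in Section~\ref{sec:err} that $Z\le\e^{o(n)}\Psi$ in the cases that matter.

Define $\varphi(t)=t\ln(S(t)/2)$ and $s(p)=-p\ln p+(1-p)\ln(1-p)$. The following lemma is proved in Appendix~\ref{app:int}.

\begin{lemma}\label{lem:int}
The function $\varphi$ is increasing and convex on $(0,1)$, and tends to $0$ at $0$. Suppose that $p,p'>0$ and $t=1-p-p'>0$, and let $\lambda=\frac12\ln\frac{(1-p)(1-p')}{pp'}$. Then $\lambda\ge2t$ and
\[
s(p)+s(p')+t\ln(\lambda/t)\ge\varphi(t).
\]
\end{lemma}

Fix $R\in[1/3,1)$ and let $\alpha t-\beta$ be the tangent to $\varphi$ at $R$. Then
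\begin{equation}\label{eq:tangent}
\alpha>0,\qquad\beta\ge0,\qquad\alpha-\beta/R=\ln(S(R)/2),\qquad\varphi(t)\ge\alpha t-\min(\beta,\alpha t),
\end{equation}
where the last inequality combines the tangent bound with $\varphi\ge0$.

\begin{theorem}\label{thm:entropy}
If $\rho(\lambda)\le1$ then
\[
\ln Z(\lambda)\ge\alpha(n-1)-\sum_e\min(\beta,\alpha\lambda_e/2)-1-\tfrac12\ln n .
\]
\end{theorem}
\begin{IEEEproof}
Shrinking all lengths by a common factor makes the claim stronger, and $\rho(0)=2$. So we may assume that $\rho(\lambda)=1$. Put $p_a=y_a/(y_a+u_{\bar a})$. The values of $p$ on the three arcs leaving a vertex sum to one. If the edge $e$ has arcs $a$ and $\bar a$, then~\eqref{eq:eig} gives
\[
\frac{(1-p_a)(1-p_{\bar a})}{p_ap_{\bar a}}=\frac{u_{\bar a}u_a}{y_ay_{\bar a}}=\e^{2\lambda_e}>1 .
\]
Hence $t_e=1-p_a-p_{\bar a}$ is positive and Lemma~\ref{lem:int} applies to $e$. Also $\sum_et_e=n-1$.

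We use Gurvits' form~\cite{Gurvits} of Schrijver's inequality~\cite{Schrijver}. If $\bv P$ is a nonnegative square matrix and $\bv X$ is a doubly stochastic matrix that vanishes wherever $\bv P$ does, then
\[
\ln\per\bv P\ge\sum_{i,j}\Big(X_{ij}\ln\frac{P_{ij}}{X_{ij}}+(1-X_{ij})\ln(1-X_{ij})\Big).
\]
Write $h=n-1$ and index the columns by the $3h$ edges. Give $\bv P$ one row for each vertex, with ones at the three incident edges, and $h$ further rows all equal to $(\lambda_e)$. Then $\per\bv P=h!\,Z(\lambda)$. In the row of a vertex, let $\bv X$ have the entries $p_a$ of the arcs leaving that vertex. In each further row let it have the entries $t_e/h$. This matrix is doubly stochastic. Since $(1-x)\ln(1-x)\ge-x$, we obtain
\[
\ln\big(h!\,Z(\lambda)\big)\ge\sum_as(p_a)+\sum_et_e\ln(\lambda_e/t_e)+h\ln h-h .
\]
Now $\ln h!\le h\ln h-h+1+\frac12\ln h$, so Lemma~\ref{lem:int} gives $\ln Z(\lambda)\ge\sum_e\varphi(t_e)-1-\frac12\ln n$. The theorem follows from~\eqref{eq:tangent}, together with $t_e\le\lambda_e/2$ and $\sum_et_e=n-1$.
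\end{IEEEproof}

\begin{example}\emph{\textbf{(The constant for cubic graphs)}
Take $R=1/3$ and bound each minimum by $\beta$. Theorem~\ref{thm:entropy} then gives $Z(\lambda)\ge(\frac{16}{3}\ln2)^{n-1}/(\e\sqrt n)$ whenever $\rho(\lambda)\le1$. When all lengths equal $\ln 2$ we have $\rho=1$, $p_a=1/3$ and $t_e=1/3$, and Lemma~\ref{lem:int} holds with equality on every edge.}
\end{example}

\section{Decoding errors on cubic graphs}\label{sec:err}

Fix $0<\eta<1/2$ and $T\ge1$. Throughout this section we consider a sequence of cubic graphs as above, with lengths $\ell$ and $n\to\infty$, such that
\begin{equation}\label{eq:standing}
\eta\le\ell_e\le T\ \text{ for all }e,\qquad\text{and}\qquad P_C\ge\e^{-o(n)} .
\end{equation}
Constants may depend on $\eta$ and $T$. Here $\bv M$ is the incidence matrix of $\Gamma$, and norms are the ordinary unweighted ones.

Call a vertex \emph{$j$-good} if the vertices within $j$ steps of it induce a tree. By Lemma~\ref{lem:pack} we have $\nu=o(n)$. A vertex that is not $j$-good lies within a bounded number of steps of a maximal family of edge-disjoint cycles, each having at most $2j+1$ edges. So for each fixed $j$, all but $o(n)$ vertices are $j$-good.

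We also need the fact that the Laplacian $\bv M\bv M'$ has only $o(n)$ eigenvalues below $1/10$. These correspond to eigenvalues of the adjacency matrix above $2.9$. The cubic tree has spectral radius $\sqrt8$, so the $2j$th power of the adjacency matrix has diagonal entry at most $8^j$ at every $j$-good vertex. Taking the trace, the number of such eigenvalues is at most $2n(8/2.9^2)^j+o(n)$. Since $2.9^2>8$ and $j$ is arbitrary, this number is $o(n)$.

\begin{lemma}\label{lem:mass}
Assume~\eqref{eq:standing}. Let $\lambda$ satisfy $\lambda_e\ge(1+2\eta)\ell_e$ for all $e$, and $\rho(\lambda)=1$. For an edge $e$ with arcs $a$ and $\bar a$ put $m_e=\e^{-\lambda_e}u_au_{\bar a}$, and scale $\bv y$ so that $\max_em_e=1$. Then $u_a\le2/\eta$ for every arc, and $\sum_em_e=o(n)$.
\end{lemma}
\begin{IEEEproof}
Since $m_e=y_au_{\bar a}\le1$, we have $y_ay_b\le1$ for any two distinct arcs leaving the same vertex. So one of the two terms of each $u_a$ is at most one, and the largest entry $y^*$ of $\bv y$ satisfies $y^*\le\e^{-\eta}(y^*+1)$. Hence $y^*\le1/\eta$ and $u_a\le2/\eta$.

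For the second claim we build a random vector $\bv f$ from walks on which the noise is large. We show that it is close to being a flow, and that this conflicts with~\eqref{eq:K} unless $\sum_em_e$ is small.

\emph{Weights on walks.} For a walk $\gamma=(a_1,\dots,a_j)$ put
\begin{equation}\label{eq:pi}
\pi(\gamma)=u_{\bar a_1}\e^{-\lambda(\gamma)}u_{a_j}\le4\eta^{-2}\e^{-(1+2\eta)\ell(\gamma)} .
\end{equation}
This weight is unchanged by reversing $\gamma$, and equals $m_e$ when $\gamma$ is a single arc of $e$. By~\eqref{eq:eig} it is the sum of the weights of the two extensions of $\gamma$ by one arc. So the walks with a given number of arcs have total weight $2\sum_em_e$. Those that start at a given vertex have total weight at most $3$, as do those that end there.

Let $\bm\chi_\gamma\in\ints^E$ be the signed indicator vector of $\gamma$, and put $\xi(\gamma)=\bm\chi_\gamma'\bm\xi$. A centred Gaussian variable of variance $L/8$ exceeds $L/2+1$ with probability $\e^{-(1+o(1))L}$ as $L\to\infty$. We may therefore fix an integer $r$ such that every walk $\omega$ along $r$ distinct edges has
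\[
\theta(\omega):=\Pr\big(\xi(\omega)\ge\ell(\omega)/2+1\big)\ge\e^{-(1+\eta)\ell(\omega)} .
\]
Now fix an integer $k\ge1$, and let $\calP$ be the set of walks with $kr$ arcs whose two end vertices are $kr$-good. These walks repeat no edge, and their total weight is $2\sum_em_e-o(n)$. Cut each $\gamma\in\calP$ into consecutive blocks $\omega_1,\dots,\omega_k$ of $r$ arcs, and define
\[
W(\gamma)=\prod_{i=1}^k\frac{1\{\xi(\omega_i)\ge\ell(\omega_i)/2+1\}}{\theta(\omega_i)},\qquad\bv f=\sum_{\gamma\in\calP}\pi(\gamma)W(\gamma)\bm\chi_\gamma .
\]
We have $\E W(\gamma)=1$. Reversing a walk preserves $\calP$ and $\pi$ and negates $\bm\chi_\gamma$, so $\E\bv f=\bv0$. Each entry of $\bv f$ is bounded, and depends only on the noise within $kr$ steps of its edge. Hence the covariance matrix of $\bv f$ has operator norm at most a constant $C_k$ that does not depend on $n$.

\emph{The vector $\bv f$ is nearly a flow.} Let $O_v$ be the sum of $\pi(\gamma)W(\gamma)$ over the walks in $\calP$ that start at $v$, and let $I_v$ be the same sum over those that end at $v$. Up to sign, the entry of $\bv M\bv f$ at $v$ is $I_v-O_v$.

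Take two walks $\gamma,\gamma'\in\calP$ from $v$ whose longest common initial part $\gamma_j$ has $j$ arcs. They lie in a tree, so they share no other edge. The blocks of $\gamma'$ that meet $\gamma$ have total length at most $\ell(\gamma_j)+rT$. Bound their factors in $W(\gamma')$ by $1/\theta$. The remaining factors have mean one and are independent of each other and of $W(\gamma)$. Therefore
\[
\E\,W(\gamma)W(\gamma')\le\e^{(1+\eta)(\ell(\gamma_j)+rT)} .
\]
For fixed $\gamma$ and $j$, the walks $\gamma'$ have total weight at most $4\eta^{-2}\e^{-(1+2\eta)\ell(\gamma_j)}$. This follows from~\eqref{eq:pi} when $j\ge1$, and is clear when $j=0$. As $\ell(\gamma_j)\ge\eta j$, we get
\[
\E\,O_v^2\le12\eta^{-2}\e^{(1+\eta)rT}\sum_{j\ge0}\e^{-\eta^2j}.
\]
The same argument, with the walks read backwards, bounds $\E I_v^2$. So $\E\|\bv M\bv f\|^2\le Cn$, where $C$ \emph{does not depend on $k$}.

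Let $\bm\Pi$ be the orthogonal projection onto $\row(\bv M)$. This space has an orthonormal basis consisting of the vectors $\bv M'\bm\phi/\sqrt\mu$, where $\bm\phi$ runs through orthonormal eigenvectors of $\bv M\bv M'$ with eigenvalues $\mu>0$. The basis vectors with $\mu\ge1/10$ contribute at most $10\|\bv M\bv f\|^2$ to $\|\bm\Pi\bv f\|^2$. There are $o(n)$ others, and each contributes at most $C_k$ in expectation. Thus
\begin{equation}\label{eq:Pif}
\E\|\bm\Pi\bv f\|^2\le10Cn+o(n).
\end{equation}

\emph{Comparison with the Voronoi cell.} Let $\Delta$ be the distance from $\bm\xi$ to the set $K$ in~\eqref{eq:K}. It is a $\sqrt{T/8}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration~\cite{BLM} gives $P_C=\Pr(\Delta=0)\le\exp(-4(\E\Delta)^2/T)$, and the Gaussian Poincar\'e inequality bounds the variance of $\Delta$ by $T/8$. So $\E\Delta^2=o(n)$.

Write the point of $K$ nearest to $\bm\xi$ as $\bv b+\bv g$, with $|b_e|\le\ell_e/2$ and $\bv g\in\row(\bv M)$. Then
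\[
\|\bv g\|\le G:=\|\bm\xi\|+T\sqrt n+\Delta,
\]
and $\E G^2=O(n)$. Whenever $W(\gamma)>0$ we have $\bm\chi_\gamma'(\bm\xi-\bv b)\ge\xi(\gamma)-\ell(\gamma)/2\ge k$. Hence
\[
k\sum_{\gamma\in\calP}\pi(\gamma)W(\gamma)\le\bv f'(\bm\xi-\bv b)\le\|\bm\Pi\bv f\|\,G+\|\bv f\|\,\Delta .
\]
Take expectations and apply the Cauchy--Schwarz inequality, using~\eqref{eq:Pif} and $\E\|\bv f\|^2\le3C_kn$. This gives $2k\sum_em_e\le C'n+o(n)$, with $C'$ independent of $k$. Since $k$ is arbitrary, the lemma follows.
\end{IEEEproof}

\begin{theorem}\label{thm:cubic}
Under~\eqref{eq:standing},
\[
\ln\Psi(\ell)\ge\alpha n-\sum_e\min(\beta,\alpha\ell_e)-2\eta n-o(n).
\]
\end{theorem}
\begin{IEEEproof}
Among the vectors $\bv z\ge\bv0$ for which $\lambda=(1+2\eta)\ell+\bv z$ has $\rho(\lambda)\le1$, choose one that minimises $\sum_ez_e$. Such vectors exist, for example $z_e=\ln2$. We claim that $\sum_ez_e=o(n)$.

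If $\bv z\ne\bv0$ then $\rho(\lambda)=1$ and Lemma~\ref{lem:mass} applies. By~\eqref{eq:eig} the vector with entries $u_{\bar a}$ is a left eigenvector of $\bv B(\lambda)$. The usual formula for the derivative of a simple eigenvalue therefore gives
\[
\frac{\partial\rho}{\partial\lambda_e}=-\frac{m_e}{\sum_fm_f}.
\]
Suppose that $z_e>0$ and $m_e<m_f$ for some edge $f$. We could then decrease $z_e$ slightly and increase $z_f$ by a smaller amount while keeping $\rho\le1$, contrary to the choice of $\bv z$. So $z_e>0$ implies $1=m_e\le4\eta^{-2}\e^{-z_e}$. It follows that $\sum_ez_e\le\ln(4\eta^{-2})\sum_em_e=o(n)$, as claimed.

Now $\lambda_e/2\le\ell_e+z_e/2$ and $\lambda_e\le(1+2\eta)\ell_e(1+z_e/\eta)$. The second bound gives $\ln Z(\lambda)\le\ln Z(\ell)+2\eta n+o(n)$. So Theorem~\ref{thm:entropy} yields the required inequality with $Z(\ell)$ in place of $\Psi(\ell)$.

It remains to show that $Z(\ell)\le\e^{o(n)}\Psi(\ell)$. The edges used by an assignment form a spanning subgraph in which each component contains exactly one cycle. If there are $c$ components then $c\le\nu$, and the subgraph arises from $2^c$ assignments. Removing an edge from each cycle and adding $c-1$ other edges produces a spanning tree. The term of the subgraph in $Z$ is at most $(T/\eta)^\nu$ times the term of this tree in~\eqref{eq:psi}, and the two edge sets differ in at most $2\nu$ places. Therefore
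\[
Z(\ell)\le\Big(\frac{2T}{\eta}\Big)^{\nu}\sum_{j\le2\nu}\binom{3n}{j}\,\Psi(\ell)=\e^{o(n)}\Psi(\ell),
\]
because $\nu=o(n)$.
\end{IEEEproof}

\section{The threshold}\label{sec:thr}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
In case (i) put $R=1/3$. For a lattice of the form~\eqref{eq:rep} define
\[
D=\alpha n-\beta\min(|E|,3n)-\ln\Psi .
\]
Call a sequence \emph{bad} if $n\to\infty$, $P_C\ge\e^{-o(n)}$ and $\liminf D/n>0$. Represent the given lattices with $|E|=N$. In both cases (i) and (ii) we have $\min(|E|,3n)\le n/R+o(n)$, so~\eqref{eq:tangent} gives $D\ge n\ln(S(R)/\snr)-o(n)$. If the theorem fails, some subsequence is therefore bad. We show in three steps that no bad sequence exists.

\emph{Step 1: pruning.} Put $w_e=\partial\ln\Psi/\partial\ell_e$. From~\eqref{eq:psi} we have $\ell_ew_e\le1$ and $\sum_e\ell_ew_e=n$. Deleting an element $e$ that is not a coloop lowers $n$ by one and multiplies $\Psi$ by $w_e$. Repeat the following operations for as long as possible: delete a coloop, merge a series pair, or delete an element that is not a coloop and has $w_e<\e^{-\alpha}$. None of them decreases $D$, and by Lemma~\ref{lem:split} none decreases $P_C$.

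If the final dimension is $n_1$, the last part of Lemma~\ref{lem:split} gives $D\le(\alpha+\ln2)n_1+o(n)$. So $n_1$ is at least a constant multiple of $n$, and the pruned sequence is still bad. We again call its dimension $n$. Its matroids are cosimple, and since every $w_e\ge\e^{-\alpha}$,
\begin{equation}\label{eq:pruned}
\ell_e\le\e^\alpha\quad\text{for all }e,\qquad\text{and}\qquad\ell(E)\le\e^\alpha n .
\end{equation}

\emph{Step 2: passing to a graph.} By~\eqref{eq:pruned} and Lemma~\ref{lem:pack} we have $\nu=o(n)$. Lemma~\ref{lem:seymour} gives a sublattice of dimension $n-o(n)$ that is the flow lattice of a graph. By Lemma~\ref{lem:split}, passing to this sublattice does not decrease $P_C$ and decreases $D$ by at most $o(n)$. Now prune again, and make the graph connected by identifying one vertex from each component. We obtain a bad sequence of connected graphs that satisfy~\eqref{eq:pruned} and have no cut with fewer than three edges. All degrees are at least three, so $|E|<3n$ and $D=\alpha n-\beta|E|-\ln\Psi$.

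\emph{Step 3: passing to a cubic graph.} Fix a small $\eta>0$. Replace each vertex of degree $d\ge4$ by a path of $d-2$ vertices of degree three. Loops occur only at such vertices. If a vertex has loops, we attach the two ends of one of them to opposite ends of the path, and then no loop survives. With length zero on the new edges the lattice is unchanged. Give them instead a positive length, at most $\eta$, so small that $\Psi$ at most doubles. Denote the resulting lengths by $\ell$.

Finally add $\eta$ to every length. By Lemma~\ref{lem:mono} these changes do not decrease $P_C$, so~\eqref{eq:standing} holds for the lengths $\ell+\eta$ with $T=\e^\alpha+1$. To control the determinant, expand $\Psi(\ell+\eta)$ in powers of $\eta$. The coefficient of $\eta^k$ is the sum, over sets of $k$ edges whose removal leaves the graph connected, of the determinant of the flow lattice that remains. Each such lattice has dimension $n-k$, so Lemma~\ref{lem:split} gives
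\[
\frac{\Psi(\ell+\eta)}{\Psi(\ell)}\le\e^{o(n)}\sum_{k\ge0}\binom{3n}{k}\binom nk^2(2\eta)^k\le\e^{o(n)}\sum_{k\ge0}\frac{(6\eta n^3)^k}{(k!)^3}\le\e^{6\eta^{1/3}n+o(n)} .
\]
Apply Theorem~\ref{thm:cubic} to the lengths $\ell+\eta$. Each old edge contributes at most $\beta$ to the sum in that theorem, and each new edge at most $2\alpha\eta$. Hence the graphs from Step 2 satisfy
\[
D\le\big(6\eta^{1/3}+6\alpha\eta+2\eta\big)n+o(n).
\]
For small $\eta$ this contradicts $\liminf D/n>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:first}]
The lattices of Voronoi's first kind are those of the form~\eqref{eq:rep} with $\calM$ cographic~\cite[Proposition~2.4]{MPSV}. Define $D$ with $\beta=0$ and with any $\alpha>0$ such that $2\e^\alpha>\sup\snr$. If the theorem fails then some subsequence is bad. Step 1 above applies without change and keeps $\calM$ cographic. Lemma~\ref{lem:pack} then gives $\nu=o(n)$, contradicting~\eqref{eq:cographic}.
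\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:achieve}]
As for binary cycle codes~\cite{AB}, we start from a random regular graph. Here $q=d-1$ in~\eqref{eq:S}. Choose an even number $v$ with $(q-1)v/2=n+n^{2/3}+O(1)$, and consider the pairing model of a random $d$-regular graph on $v$ vertices. The number $c_j$ of cycles with $j$ edges satisfies
\[
\E c_j=\frac1{2j}\prod_{i=1}^j\frac{dq(v-i+1)}{dv-2i+1}\le\frac{q^j}{j}\qquad(j\le v),
\]
because the first factor in the product is at most $2q$ and the others are at most $q$. The graph is simple and connected with probability bounded away from zero~\cite{Wormald}. Markov's inequality, applied to $\sum_jc_jq^{-j}/j$, shows that some simple connected $d$-regular graph has $c_j\le Cjq^j$ for all $j$, where $C$ depends only on $d$.

Let $g=\frac12\log_qv$. While some cycle has at most $g$ edges, delete one of its edges. This takes $O(\sqrt v\ln v)$ deletions. Continue deleting edges that lie on cycles until the flow lattice has dimension $n$, and give every edge unit length. The graph is still connected and has $n+v-1$ edges, so $\liminf n/N\ge R$.

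By~\eqref{eq:psi}, $V^2$ is the number of spanning trees. This is at most the number in the original graph, which by McKay's theorem~\cite{McKay} is at most $\e^{o(v)}\big(q^q(q^2-1)^{-(q-1)/2}\big)^v$. Therefore
\[
\limsup V^{2/n}\le\frac{q^{2q/(q-1)}}{q^2-1}=\frac{S(R)}{2\ln q}.
\]
At a fixed $\snr>S(R)$ it follows that $1/(8\sigma^2)=\snr/(2V^{2/n})\ge(1+\delta)\ln q$ for some $\delta>0$ and all large $n$. A signed circuit with $j$ edges has squared norm $j$, so the noise crosses the corresponding facet hyperplane with probability at most $\e^{-j/8\sigma^2}$. The union bound gives
\[
P_E\le2\sum_{j>g}c_j\e^{-j/8\sigma^2}\le2C\sum_{j>g}jq^{-\delta j},
\]
which tends to zero.
\end{IEEEproof}

\section{Numerical results}\label{sec:num}

Table~\ref{tab} evaluates~\eqref{eq:S} at several ratios for which Theorems~\ref{thm:converse} and~\ref{thm:achieve} meet. The gap is measured from the Poltyrev limit, which is $6.304$~dB. The threshold varies slowly with the size of the hypercube. A hypercube of dimension $5n/4$ is already within $0.2$~dB of the optimum, and nothing is gained by going beyond dimension $3n$.

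\begin{table}[ht]
\centering
\caption{The exact threshold of zonotopal lattices with $\liminf n/N\ge R$. The first row is also the threshold with no restriction on $N$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$d$ & $R$ & $S(R)$ & $S(R)$ in dB & gap in dB\\
\midrule
3 & 1/3 & 7.394 & 8.689 & 2.384\\
4 & 1/2 & 7.416 & 8.701 & 2.397\\
6 & 2/3 & 7.498 & 8.749 & 2.445\\
10 & 4/5 & 7.707 & 8.869 & 2.564\\
100 & 49/50 & 10.095 & 10.041 & 3.737\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Among lattices whose Voronoi cell is a projected hypercube, the best asymptotic threshold under lattice decoding is $\snr=\frac{32}{3}\ln2$, about $2.384$~dB above the Poltyrev limit. It is attained by flow lattices of cubic graphs from which a few edges have been removed, and these can be decoded in polynomial time by~\cite{MPSV}. With the restriction $\liminf n/N\ge R>1/3$ we have found the threshold exactly when $R=1-2/d$ for an integer $d$. For other values of $R$ we have proved the lower bound $S(R)$, but have not determined the threshold.

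\appendix

\subsection{An inequality for averages over an interval}\label{app:int}

We prove Lemma~\ref{lem:int}. The interval $[p,1-p']$ has length $t$. Since $s(p')=-s(1-p')$ and $s'(u)=-2-\ln(u(1-u))$, we have
\[
\lambda=\int_p^{1-p'}\frac{du}{2u(1-u)}\qquad\text{and}\qquad s(p)+s(p')=\int_p^{1-p'}\big(2+\ln(u(1-u))\big)\,du .
\]
The first formula gives $\lambda\ge2t$. Let $x=2u-1$ with $u$ uniform on $[p,1-p']$, and let $g(x)=-\ln(1-x^2)$. Then
\begin{equation}\label{eq:J}
s(p)+s(p')+t\ln(\lambda/t)=t(2-\ln2+J),\qquad J=\ln\E\,\e^{g(x)}-\E\,g(x).
\end{equation}
When $p=p'$ we have $p=1/(q+1)$ and $\lambda=\ln q$, where $q=(1+t)/(1-t)$. Substituting these values shows that the left side of~\eqref{eq:J} then equals $\varphi(t)$. So we must show that, for fixed $t$, the quantity $J$ is smallest when $x$ is uniform on $[-t,t]$.

The variable $x$ is uniform on an interval of length $2t$, so $|x|$ has density at most $1/t$. Its quantile function $F$ therefore satisfies $F(\tau)\ge t\tau$ and $F(\tau')-F(\tau)\ge t(\tau'-\tau)$ for $0<\tau<\tau'<1$. In the symmetric case $F(\tau)=t\tau$. Put
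\[
X(\tau)=g(t\tau)\qquad\text{and}\qquad Y(\tau)=g(F(\tau))-g(t\tau).
\]
As $g$ is increasing and convex on $[0,1)$, both $X$ and $Y$ are nondecreasing. Take $\tau$ uniform on $(0,1)$. Chebyshev's inequality for similarly ordered functions, followed by Jensen's inequality, gives
\[
J=\ln\E\,\e^{X+Y}-\E(X+Y)\ge\big(\ln\E\,\e^X-\E X\big)+\big(\ln\E\,\e^Y-\E Y\big)\ge\ln\E\,\e^X-\E X .
\]
The right side is the value of $J$ in the symmetric case, as required.

The symmetric case of~\eqref{eq:J} reads
\[
\varphi(t)=(2-\ln2)t+t\ln\frac{\artanh t}{t}+\int_0^t\ln(1-x^2)\,dx .
\]
In particular $\varphi(t)/t\to2-\ln2$ as $t\to0$. Differentiating gives
\[
\varphi'(t)=1-\ln2+\kappa-\ln\kappa,\qquad\kappa=\frac{t}{(1-t^2)\artanh t}=\frac{\sinh(2\artanh t)}{2\artanh t}.
\]
Here $\kappa$ exceeds one and increases with $t$. So $\varphi'$ is positive and increasing, which completes the proof. It also follows that $S(t)=2\e^{\varphi(t)/t}$ increases from $\e^2$, and it is clear from~\eqref{eq:S} that $S$ is unbounded.

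\subsection{Representing a zonotopal lattice}\label{app:rep}

Erdahl~\cite{Erdahl} proved that every zonotope that tiles space by translations is an affine image of the Voronoi cell of a lattice $L$ of the form~\eqref{eq:rep}; see also~\cite[Section~2.2]{MPSV}. We need an isometry, so we include the short deduction.

Let $\vor(\Lambda)$ be a zonotope. Both cells are centred at the origin, so the affine map is linear. The doubled facet centres of a Voronoi cell generate its lattice, so the map carries $L$ to $\Lambda$. We may thus regard $\Lambda$ as $L$ with a second inner product $\langle\bv x,\bv H\bv y\rangle$ that has the same Voronoi cell, where $\bv H$ is self-adjoint and positive definite. The facet with centre $\bv x/2$ is orthogonal to $\bv x$ in both inner products. Hence every signed circuit is an eigenvector of $\bv H$.

Suppose that two signed circuits $\bv x$ and $\bv y$ with different eigenvalues share an element $e$. Choose their signs so that $x_e+y_e=0$. Every vector of $L$ is a sum of signed circuits supported within its own support~\cite[Section~2.2]{MPSV}, so $\bv x+\bv y$ is a sum of signed circuits that vanish at $e$. The terms lying in the eigenspace of $\bv x$ must sum to $\bv x$. This gives $x_e=0$, a contradiction. So all circuits through $e$ have the same eigenvalue. Multiplying each $\ell_e$ by this eigenvalue turns the first inner product into the second, and puts $\Lambda$ in the form~\eqref{eq:rep}.

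\end{document}
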